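\documentclass[aps,prx,nofootinbib,onecolumn,a4paper]{revtex4-2}
\usepackage{amssymb,amsthm,amsmath,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Property}{Property}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The error-free capacity of the Hebb rule with few hidden neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Hebb rule stores only about $V/(4\ln V)$ random patterns of $V$ bits if all of them must be exact energy minima.
Boltzmann machines with Regularised Axons use the same rule, but their patterns have hidden parts that can be chosen freely.
Here we determine what this freedom is worth, for uniformly random data in a fully connected network without biases.
With $1\le H=o(V)$ hidden neurons, the threshold for error-free storage is $(1+o(1))V/(4\ln(V/H))$.
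Below it, a randomised polynomial-time algorithm finds suitable hidden parts.
Above it, and up to $V$ patterns, none exist.
Our bounds are uniform in $H$, and show that an arbitrarily small fixed fraction of hidden neurons gives the unmodified Hebb rule an error-free capacity linear in $V$.
In the networks constructed, the patterns have attraction basins of linear radius and, together with their inversions, are the only local minima near the ground-state energy.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Hopfield networks~\cite{hopfield} with Hebbian weights have two classical capacities.
If a small fraction of wrong bits is tolerated, $V$ neurons hold a number of random patterns proportional to $V$~\cite{ags,newman}.
If every pattern must be an exact minimum of the energy, they hold only $V/(4\ln V)$~\cite{mceliece,bovier}.
The usual way to remove the logarithm is to change the learning rule.

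Boltzmann machines with Regularised Axons~\cite{rapid} suggest another way.
Their weights are Hebbian sums over patterns that extend to hidden neurons, and the data do not determine the hidden parts.
Grzybowski \emph{et al.}~\cite{source} showed that a good choice of these parts can have a drastic effect: in a restricted machine with hidden biases, it makes any inversion-symmetric data set the exact set of minima.
Their construction uses one hidden neuron per pattern.
This raises the question of how many hidden neurons the Hebb rule really needs when the hidden parts are chosen in the best possible way.

In this work we answer that question for independent, uniformly random data, in a fully connected network with no biases and with $H\ll V$ hidden neurons.
The critical number of patterns is
\begin{equation}\label{eq:law}
K_*(V,H)=\frac{V}{4\ln(V/H)} .
\end{equation}
More precisely, for every $\eps\in(0,1)$ there is $\delta>0$ such that the following hold for $K$ patterns and $1\le H\le\delta V$, with probability tending to one as $V\to\infty$.
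\begin{itemize}
\item If $K\le(1-\eps)K_*$, hidden parts that make every pattern a strict local minimum exist and can be found in polynomial time (Theorem~\ref{thm:store}).
\item The resulting network corrects a constant fraction of adversarial errors and has no spurious minima near its ground-state energy (Theorem~\ref{thm:basins}).
\item If $(1+\eps)K_*\le K\le V$, no choice of hidden parts makes all the patterns local minima (Theorem~\ref{thm:converse}).
\end{itemize}
For $H=1$, Eq.~\eqref{eq:law} is the classical capacity.
With $\sqrt V$ hidden neurons the capacity doubles, and when $H/V$ is a small constant it is linear.
At a small load $K=aV$, the necessary and sufficient fraction of hidden neurons is $e^{-(1+o(1))/(4a)}$, where $o(1)$ refers to $a\to0$.
One hidden neuron per pattern would cost a fraction $a$.

Section~\ref{sec:prevwork} reviews earlier results, and Section~\ref{sec:prelim} fixes the notation and proves two probabilistic lemmas.
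The construction and the three theorems are in Section~\ref{sec:proofs}.
Section~\ref{sec:discussion} discusses their meaning and limits, and Section~\ref{sec:summary} closes with open questions.

\section{Related work}\label{sec:prevwork}
The error-free capacity without hidden neurons is due to McEliece, Posner, Rodemich and Venkatesh~\cite{mceliece}; see Bovier~\cite{bovier} for sharp upper bounds.
At linear load, Newman~\cite{newman}, Koml\'os and Paturi~\cite{kp}, and Bovier and Gayrard~\cite{bg} established minima close to the patterns, with residual errors.
Those errors can be avoided with the pseudo-inverse rule~\cite{ks} or with optimised couplings~\cite{gardner}, and reduced with Storkey's rule~\cite{storkey}.
In all three cases the weights are no longer Hebbian.

Enlarging the patterns is an old idea.
Davenport and Hoffmann~\cite{dh} used hidden neurons to orthogonalise the memories, and Wang, Cruz and Mulligan~\cite{wcm} appended dummy bits in bidirectional memories.
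The closest predecessor of this work is Ref.~\cite{source}, which treats arbitrary symmetric data with $H=K$.
Hidden neurons also increase storage in models with other kinds of neurons or energy functions~\cite{benedetti,kh,kkl}.
We know of no earlier sharp threshold for the Hebb rule with optimised hidden parts, nor of a proof that a small fraction of them removes the logarithm.

Our construction repairs errors in rounds of decreasing strength, a scheme that goes back to the algorithm of Kim and Roche for the binary perceptron~\cite{kr}.
The new difficulty is that the constraints are cubic in the patterns, because the bits being chosen also build the weights.
We handle it by regenerating a small part of the randomness of the data in each round, and correlating the hidden bits with that part.
The proofs also use a dyadic decomposition of test vectors as in Ref.~\cite{bl}, decoupling~\cite{pg}, and a moment argument related to Ref.~\cite{fkn}.

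\section{Preliminaries and notation}\label{sec:prelim}
The network has $N=V+H$ neurons.
The data form a matrix $X\in\{-1,1\}^{K\times V}$ of independent uniform signs, with $K\le V$.
The hidden parts form a matrix $Y\in\{-1,1\}^{K\times H}$, which may depend on $X$.
The patterns $\bm\xi^\mu$ are the rows of $\Xi=[X\ Y]$.
The weights, and the energy of a configuration $\bm s\in\{-1,1\}^N$, are
\begin{equation}\label{eq:model}
W_{ij}=\sum_{\mu=1}^K\xi_i^\mu\xi_j^\mu\quad(i\ne j),\qquad W_{ii}=0,\qquad E(\bm s)=-\tfrac12\bm s^TW\bm s .
\end{equation}
A configuration is a \emph{local minimum} if no single flip lowers its energy, and a \emph{strict} one if every flip raises it.
For a real matrix $A$ define the \emph{crosstalk}
\begin{equation}\label{eq:Z}
Z(A)_{\mu i}=\sum_{\nu\ne\mu}\sum_{k\ne i}A_{\mu k}A_{\nu k}A_{\nu i},
\qquad\text{so that}\qquad (W\bm\xi^\mu)_i=(N-1)\xi_i^\mu+Z(\Xi)_{\mu i}.
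\end{equation}
If $A$ consists of independent uniform signs, then so do the terms of this sum, as one sees by conditioning on row $\mu$ and column $i$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry.
Also, $\|D\|_{\infty\to2}=\max_{\|z\|_\infty\le1}\|Dz\|$.
If $D$ has at most $N$ columns and at most $d$ non-zero entries per row, then
\begin{equation}\label{eq:norms}
\|D\|_F\le\|D\|_{\infty\to2}\le\min\{\sqrt N\|D\|,\sqrt d\,\|D\|_F\}.
\end{equation}
The entrywise product is $A\circ B$, the entrywise positive part is $M_+$, and $M^\circ$ is $M$ with its diagonal set to zero.
Jacobians of matrix-valued maps are normed as operators between Frobenius norms.
A \emph{row} of a Jacobian is the gradient of one entry.

Note that $Z(A)=\mathcal T(A,A,A)$ for the trilinear map
\[
\mathcal T(A,B,B')=AB^TB'-\operatorname{diag}(AB^T)B'-A\operatorname{diag}(B^TB')+A\circ B\circ B'.
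\]
It satisfies
\begin{equation}\label{eq:tri}
\|\mathcal T(A,B,B')\|\le4\|A\|\|B\|\|B'\|,
\end{equation}
and the same holds with the Frobenius norm on the left and on any one factor on the right.
In particular, the Jacobian of $Z$ at $A$ has norm at most $12\|A\|^2$.

We measure how far the entries of a matrix are from being bounded by $\tau$ through its \emph{excess},
\[
\exc_\tau(M)=\min\{\|D\|:\ \|M-D\|_\infty\le\tau\}.
\]
Clearly $\exc_{\tau+\tau'}(M+M')\le\exc_\tau(M)+\exc_{\tau'}(M')$ and $\exc_{|a|\tau}(aM)=|a|\exc_\tau(M)$.

Throughout, $\eps\in(0,1)$ is fixed, $\eta=\eps/100$ and $\ell=\ln N$.
We take $\delta$ small in terms of $\eps$, and then $V$ large.
The letters $C,c$ denote positive absolute constants, and $o_\delta(1)$ is a quantity that can be made arbitrarily small by these choices.
An event holds \emph{with overwhelming probability} (w.o.p.) if its failure probability decays faster than every power of $N$, uniformly in the other parameters.
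Besides the Hoeffding and Bernstein inequalities, we use three standard facts.
\begin{itemize}
\item[(F1)] A convex 1-Lipschitz function of independent variables bounded by 3 deviates from its mean by more than $u$ with probability at most $Ce^{-cu^2}$~\cite{talagrand}.
\item[(F2)] A matrix with at most $n$ rows and columns, whose entries are independent, centred, bounded by 3 and of variance at most $q$, has expected norm at most $Cq^{1/4}\sqrt n$~\cite{latala}. A $K\times n$ matrix $B$ of independent uniform signs, with $n\in\{V,N\}$, satisfies $\|BB^T-nI\|\le C(\sqrt K+\ell)\sqrt n$ w.o.p.~\cite{vershynin}.
\item[(F3)] If $f$ is convex and 1-Lipschitz, and $M$ is a multilinear function of independent uniform signs with Jacobian $J$, then $\operatorname{Var}f(M)\le C\,\EE\|J\|^2$. This follows from the Efron--Stein inequality~\cite{blm}, since flipping sign $e$ lowers $f(M)$ by at most $2|(J^T\nabla f)_e|$.
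\end{itemize}

In the next two lemmas, $\zeta$ is a vector of at most $N^2$ independent variables, and all matrices have at most $N$ rows and columns.
The first lemma says that the rare large entries of a linear random matrix form a matrix of small norm, even if they are dependent.

\begin{lemma}\label{lem:sparse}
Let $|\zeta_e|\le2$, and let $M$ be an affine function of $\zeta$ whose Jacobian has norm at most $\Lambda$.
Suppose that $\EE(M_{\mu i}+h)_+^2\le ph^2$ for all entries and some $h>0$, and that
\[
2pN+2(\Lambda\ell/h)^2+\ell^2\le d\le N .
\]
Then w.o.p. every row and column of $P=M_+$ has at most $d$ non-zero entries.
Moreover, for each fixed sign matrix $\Sigma$, w.o.p.
\[
\|\Sigma\circ(P-\EE P)\|\le C\Lambda\sqrt d\,\ln^3(eN/d).
\]
\end{lemma}
\begin{proof}
The norm of a row or column of $(M+h)_+$ is convex and $\Lambda$-Lipschitz, with mean at most $h\sqrt{pN}$.
By (F1) it is w.o.p. at most $h\sqrt{pN}+\Lambda\ell$.
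Each non-zero entry of $P$ contributes at least $h^2$ to its square, which proves the first claim.
Call this event $\mathcal G$, and round $d$ up to an integer.

Sort the coordinates of a unit vector by decreasing modulus, and split them into blocks of sizes $d,d,2d,4d,\dots$.
Except in the first block, a block of nominal size $n$ has entries bounded by $n^{-1/2}$.
There are at most $C\ln^2(eN/d)$ pairs of blocks.
It therefore suffices to bound $u^T[\Sigma\circ(P-\EE P)]w$ by $C\Lambda\sqrt{d\ln(eN/d)}$ for each pair of blocks $u,w$.

Let $n$ be the nominal size of the later of the two blocks, say $u$.
By convexity, at the cost of a factor 4, we may take $w$ from a $1/2$-net of the $n$-sparse unit vectors, and $u$ to have at most $n$ non-zero entries, all equal to $\pm n^{-1/2}$.
If both are first blocks, we take both from the net.
This leaves at most $(CN/n)^{2n}$ pairs.

Now $u^T(\Sigma\circ P)w$ is the difference of two convex functions $f=\langle B,P\rangle$ with $0\le B_{\mu i}\le|u_\mu w_i|$.
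On $\mathcal G$, each has a subgradient of norm at most
\[
\Lambda\Big(\sum_{P_{\mu i}>0}u_\mu^2w_i^2\Big)^{1/2}\le\Lambda\sqrt{d/n}.
\]
The supremum of the corresponding tangent planes is convex, is $\Lambda\sqrt{d/n}$-Lipschitz, and equals $f$ on $\mathcal G$.
It differs from $f$ by at most $C\Lambda N$ elsewhere, so the two means differ negligibly.
Apply (F1) to it with $u^2$ there equal to $Cn\ln(eN/n)$.
A union bound finishes the proof, since $n\ge\ell^2$.
\end{proof}

The second lemma extends this to polynomials. Define
\[
\omega(t)=\exp(-t^{5/4})\quad\text{if } t<\ell^{2/3},\qquad \omega(t)=0\quad\text{if } t\ge\ell^{2/3}.
\]
Suppose that each $\zeta_e$ is centred, has variance at most $q$, and is supported on two points at distance 2.
Fix either of the norms $|g|_*=\|g\|$ and $|g|_*=\sqrt q\|g\|+\ell\|g\|_\infty$.
Call a Jacobian \emph{$(\Lambda,\sigma)$-bounded} if it has norm at most $\Lambda$ and each of its rows $g$ satisfies $|g|_*\le\sigma$.
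Unless stated otherwise we use the first norm.

\begin{lemma}\label{lem:noise}
Let $t\ge C$ and $N^{-1}\le\sigma\le\Lambda$.
If $t<\ell^{2/3}$, assume also that $\Lambda\le N^{1/4}\sigma$.

(a) Let $M$ be linear in $\zeta$ with $(\Lambda,\sigma)$-bounded Jacobian, and let $\psi$ clip each entry to $[-2t\sigma,2t\sigma]$. Then w.o.p.
\[
\|M-\psi(M)+\EE\psi(M)\|\le\Lambda\sqrt N\,\omega(t)+\sigma N^{-10}.
\]

(b) Let $\Phi$ be a matrix-valued polynomial of degree at most three, with coefficients bounded by a fixed power of $N$.
Let $\zeta'$ be independent of $\zeta$, with independent coordinates uniform on $\{-1,0,1\}$.
If the Jacobians of $\Phi$ at $\zeta$ and at $\zeta+\zeta'$ are w.o.p. $(\Lambda,\sigma)$-bounded, then w.o.p.
\[
\exc_{Ct\sigma}\big(\Phi(\zeta)-\EE\Phi(\zeta)\big)\le C\Lambda\sqrt N\,\omega(t).
\]
\end{lemma}
\begin{proof}
(a) The Hoeffding or Bernstein inequality gives $\Pr(|M_{\mu i}|>u\sigma)\le2e^{-u\min(u,\ell)/4}$.
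The matrix to be bounded is $(P^+-\EE P^+)-(P^--\EE P^-)$, where $P^\pm=(\pm M-2t\sigma)_+$.
If $t\ge\ell^{2/3}$, then $P^\pm=0$ w.o.p. and $\EE P^\pm$ is negligible.
Otherwise $\EE(|M_{\mu i}|-t\sigma)_+^2\le C\sigma^2e^{-t^2/4}$, so Lemma~\ref{lem:sparse} applies with $h=t\sigma$, $p=\omega(t)^4/4$ and $d=N\omega(t)^4=N^{1-o(1)}$.
This proves (a).
In particular, $\exc_{5t\sigma}(M)\le\Lambda\sqrt N\omega(t)$ w.o.p.

(b) On the support of $\zeta$, write $\Phi=\EE\Phi+\Phi_1+\Phi_2+\Phi_3$, with $\Phi_m$ multilinear and homogeneous of degree $m$.
Let $\Delta$ be the Jacobian of this multilinear polynomial, and $J$ that of $\Phi$.
Column $e$ of $\Delta(\zeta)$ is a divided difference, equal to $\partial_e\Phi\pm\partial_e^2\Phi+\frac23\partial_e^3\Phi$.
Since $\partial_e\Phi$ is quadratic,
\[
\partial_e^2\Phi(\zeta)=\tfrac32\EE_{\zeta'}\big[\zeta'_e\,\partial_e\Phi(\zeta+\zeta')\big],\qquad
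\partial_e^3\Phi(\zeta)=9\,\EE_{\zeta'}\big[(\zeta_e'^2-\tfrac23)\,\partial_e\Phi(\zeta+\zeta')\big].
\]
Hence $\Delta(\zeta)=J(\zeta)+\EE_{\zeta'}[J(\zeta+\zeta')B]$, where $B$ is diagonal and $\|B\|\le C$.
The bounds in question are convex conditions, and all quantities are polynomially bounded, so exceptional events contribute negligibly to averages.
It follows that $\Delta(\zeta)$, and any given conditional expectation of it, are w.o.p. $(C\Lambda,C\sigma)$-bounded.

For a set $I$ of coordinates, let $Q_I$ be the sum of those multilinear monomials that have exactly one variable in $I$.
Given $\zeta_{I^c}$, it is linear in $\zeta_I$, and its Jacobian consists of the columns $I$ of $\EE[\Delta(\zeta)\,|\,\zeta_{I^c}]$.
By (a), $Q_I$ satisfies the desired bound w.o.p., uniformly in $I$.
If $I$ contains each coordinate independently with probability $u$, then
\[
\EE_IQ_I=\sum_{m=1}^3mu(1-u)^{m-1}\Phi_m .
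\]
This average satisfies the bound too.
Indeed, by Markov's inequality the exceptional sets $I$ have negligible total weight w.o.p., and their contribution is absorbed in the tolerance $Ct\sigma$.
Taking $u=\frac14,\frac12,\frac34$ and inverting a Vandermonde matrix expresses $\Phi_1+\Phi_2+\Phi_3$ as a fixed linear combination of three such averages.
\end{proof}

\section{Construction and proofs}\label{sec:proofs}
We first construct the hidden parts, then describe the resulting energy landscape, and finally prove that the construction is optimal.

Assume that $1\le H\le\delta V$ and $K\le(1-\eps)K_*$, and put $L=N/(2K)$. Then
\begin{equation}\label{eq:L}
L\ge2\ln(1/\delta),\qquad \frac NH\le2e^{(1-\eps)L/2},\qquad \frac{N^2}{KH}\le4Le^{(1-\eps)L/2}.
\end{equation}
Thus $L$ is as large as we wish in terms of $\eps$.
Our goal is $\|Z(\Xi)\|_\infty\le(1-\eta)N$.
For uniformly random $Y$, Hoeffding's inequality shows that this fails with probability at most $2N^2e^{-(1-\eta)^2L}$, which is $o(1)$ if $L\ge(2+6\eta)\ell$.
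In the remaining case, Eq.~\eqref{eq:L} gives
\begin{equation}\label{eq:range}
L\le3\ell,\qquad H\ge N^{\eps/2}.
\end{equation}
We assume this in Properties~\ref{pr:round}--\ref{pr:step}.

The construction is a random process on the whole pattern matrix, including its visible block.
That block remains uniformly distributed, and its \emph{final} value plays the role of the data.
The elementary operation is \emph{rounding}, which replaces a matrix with entries in $[-1,1]$ by independent signs with those means.
Let $\Gamma(A)$ be the largest absolute off-diagonal entry of $AA^T$ and $A^TA$.
We call $A$ \emph{tame} if $\|A\|\le3\sqrt N$ and $\Gamma(A)\le N^{1-\eps/20}$.

\begin{Property}\label{pr:round}
Let $L\le t\le3\ell$ and $q=t^{-20}$.
Let $A$ be tame, with $1-2q\le|A_{\mu i}|\le1$ for all entries.
Then its rounding $\hat A$ satisfies, w.o.p.,
\[
\|\hat A-A\|\le Ct^{-5}\sqrt N,\qquad \Gamma(\hat A)\le\Gamma(A)+\ell\sqrt N,\qquad
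\exc_{Ct^{-9}N}\big(Z(\hat A)-Z(A)\big)\le CN^{3/2}\omega(t).
\]
\end{Property}
\begin{proof}
The entries of $\zeta=\hat A-A$ have variance at most $4q$.
The first bound follows from (F1) and (F2), and the second from Hoeffding's inequality.
Since $Z$ is multilinear, $\EE Z(\hat A)=Z(A)$.

At both $A+\zeta$ and $A+\zeta+\zeta'$, the Jacobian of $Z$ has norm at most $CN$ w.o.p.
By Eq.~\eqref{eq:Z}, each of its entries is either bounded by $C$ or within $C$ of an off-diagonal Gram entry of that matrix.
These entries are therefore at most $2N^{1-\eps/20}$ w.o.p.
Apply Lemma~\ref{lem:noise}(b) with the second norm, $\Lambda=CN$ and $\sigma=C\sqrt qN$.
\end{proof}

At each stage, the crosstalk is split into a bounded part and a defect $D$.
The cost of repairing the defect is governed by
\[
\size(D)=\max\{\|D\|_{\infty\to2},\ \sqrt H\|D\|\}\le\sqrt N\|D\|.
\]
We will be able to repair defects of size somewhat smaller than $KH$.
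The next property shows that a random start meets this requirement, and it is here that the constant 4 in Eq.~\eqref{eq:law} enters.

\begin{Property}\label{pr:start}
Let $A$ be a uniformly random $K\times N$ sign matrix.
With probability $1-o(1)$ there is $D$ such that $\|Z(A)-D\|_\infty\le(1-2\eta)N$ and $\size(D)\le L^{-100}KH$.
\end{Property}
\begin{proof}
Split the columns into at most $3L$ groups of at most $K$ columns each.
For a group $J$, the columns $J$ of $Z(A)$ are $M_J+Z(A_J)$, where
\[
M_J=GA_J,\qquad G=(A_{J^c}A_{J^c}^T)^\circ .
\]
To $Z(A_J)$, which has mean zero, apply Lemma~\ref{lem:noise}(b) with $\Lambda=\sigma=CK$ and $t=c\eta L$.
Since $\omega(c\eta L)\le e^{-10L}$, these blocks together differ by at most $\eta N$ per entry from a matrix $D^1$ with $\|D^1\|\le N^{3/2}e^{-9L}$.

For $M_J$, condition on $A_{J^c}$.
By (F1) and (F2), w.o.p. $\|G\|\le CN$ and every row of $G$ has norm at most $\sqrt{KN}+\ell\sqrt N=(1+o(1))\sqrt{KN}$.
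Put $p=e^{-(1-10\eta)L}$.
By Hoeffding's inequality, each entry $M$ of $M_J$ satisfies
\begin{equation}\label{eq:tail}
\EE\big(|M|-(1-4\eta)N\big)_+^2\le\tfrac12p(\eta N)^2 .
\end{equation}
This also holds unconditionally, because $M$ is a sum of at most $KN$ independent signs.

Let $D^0$ have the blocks $(M_J-\tau)_+-(-M_J-\tau)_+$, with $\tau=(1-3\eta)N$.
They have conditional mean zero by symmetry.
Lemma~\ref{lem:sparse}, with $h=\eta N$ and $d=pN+\ell^3$, shows that w.o.p. $\|D^0\|\le CL^4N\sqrt d$ and each row of $D^0$ has at most $6Ld$ non-zero entries.

If $pN\ge\ell^3$, this gives $\size(D^0)\le CL^4N^2\sqrt p$.
If $pN<\ell^3$, then $L\ge\ell/2$.
In that case Eq.~\eqref{eq:tail} and Markov's inequality give $\|D^0\|_F\le\ell N^2\sqrt p$ with probability $1-o(1)$, so that $\|D^0\|_{\infty\to2}\le CL^4N^2\sqrt p$ by Eq.~\eqref{eq:norms}.
Also $\sqrt H\|D^0\|\le N^{-\eps/5}KH$ in that case, by Eq.~\eqref{eq:range}.

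The matrix $D=D^0+D^1$ satisfies the required entrywise bound.
In both cases, Eqs.~\eqref{eq:L} and \eqref{eq:range} give
\[
\frac{\size(D)}{KH}\le CL^5e^{-(\eps-10\eta)L/2}+e^{-\eps L/15}\le L^{-100}.\qedhere
\]
\end{proof}

We now define one \emph{round} with parameter $t$, acting on a sign matrix $A$ with defect $D$.
Put $q=t^{-20}$, $r=1-q$ and $\chi=1-r^2$.
Let $\Pi$ be the diagonal projection onto the hidden neurons, and let $H_i$ be the number of hidden neurons other than $i$.
Rescale the defect as
\[
\tilde D_{\mu i}=\frac{r^5D_{\mu i}}{\chi^2(K-1)H_i}.
\]
The round has three steps.
\begin{enumerate}
\item Round $rA$ to $A_1=rA+R$, and set $F=-(\tilde D^TR\,\Pi)^\circ$.
\item Round $rA_1$ to $A_2=rA_1+S$, and set $U=\psi(SF)-\EE_S\psi(SF)$, where $\psi$ clips each entry to $[-q/2,q/2]$.
\item Round $r(A_2+U)$ to obtain the output $A'$.
\end{enumerate}
The entries of $R$ and $S$ have variance $\chi$.
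Since $\|U\|_\infty\le q$, the entries rounded in step 3 have modulus in $[1-2q,1]$.
The visible columns of $F$, and hence those of $U$, vanish.

The idea is as follows.
Adding $SF$ to the patterns changes the weights, on average and to first order, by a multiple of $F+F^T$.
The hidden part of row $\mu$ of $R$ acts as a random label for pattern $\mu$, and $F$ is chosen so that this label produces a field opposite to row $\mu$ of $D$.
Every other effect is centred noise.

\begin{Property}\label{pr:step}
Let $L\le t\le3\ell$.
Suppose that $\|A\|\le2\sqrt N$, $\Gamma(A)\le\frac12N^{1-\eps/20}$, $\|Z(A)-D\|_\infty\le\theta$ and $\size(D)\le t^{-100}KH$.
Then w.o.p.
\begin{gather}
\|A'-r^3A\|\le t^{-4}\sqrt N,\qquad \Gamma(A')\le\Gamma(A)+N^{1-\eps/15},\label{eq:keep}\\
\exc_{\theta+N/t^2}\big(Z(A')\big)\le N^{3/2}e^t\omega(t).\label{eq:contract}
\end{gather}
\end{Property}
\begin{proof}
\emph{Bounds on $F$ and $U$.}
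Put $b=q^2$, so that $\size(\tilde D)\le b$.
For a unit vector $w$ supported on the hidden neurons, $\|\tilde D^TRw\|$ is convex in $R$.
It has mean at most $C\|\tilde D\|_F\le Cb$ and Lipschitz constant at most $\|\tilde D\|\le b/\sqrt H$.
By (F1) and a net of $5^H$ vectors, w.o.p.
\begin{equation}\label{eq:F}
\|F\|\le Cb .
\end{equation}
The same holds with $R+\zeta'$ in place of $R$.
Each column of $F$ is linear in the corresponding column of $R$, and these columns are independent.
Hoeffding's inequality, applied to one column given the others, shows that w.o.p.
\begin{equation}\label{eq:Fentries}
\|F\|_\infty\le m,\qquad\|(F^TF)^\circ\|_\infty\le m,\qquad\text{where } m=\ell/\sqrt H .
\end{equation}
Given such an $R$, Lemma~\ref{lem:noise}(a) with $\Lambda=\sigma=q/(4t)\ge\|F\|$ gives, w.o.p.,
\begin{equation}\label{eq:clip}
\|U-SF\|\le\sqrt N\omega(t)+N^{-10},\qquad\text{and hence}\qquad\|U\|\le Cb\sqrt N .
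\end{equation}

\emph{Tameness.}
Property~\ref{pr:round} applies to steps 1 and 2.
To apply it to step 3 we must bound $\Gamma(A_2+U)$.
Given $R$, the rows of $A_2+U$ are independent, and its mean is $rA_1$.

The scalar product of one row with a fixed vector $w$ is a difference of convex $C\|w\|$-Lipschitz functions of $S$, because $\psi(x)=x-(x-q/2)_++(-x-q/2)_+$.
Two applications of (F1) show that the product of two distinct rows is w.o.p. within $C\ell\sqrt N$ of the corresponding product for $rA_1$.

The product of two columns $i\ne j$ is a sum of $K$ independent bounded terms, so w.o.p. it is within $C\ell\sqrt N$ of
\[
r^2(A_1^TA_1)_{ij}+\sum_\nu\operatorname{Cov}(S_{\nu i}+U_{\nu i},\,S_{\nu j}+U_{\nu j}).
\]
Since $\psi$ is 1-Lipschitz, $|\operatorname{Cov}(S_{\nu i},U_{\nu j})|\le|F_{ij}|\le m$.
To bound $\operatorname{Cov}(U_{\nu i},U_{\nu j})$, mollify $\psi$ at scale $h=m^{1/3}$, at a cost $Ch$.
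Then replace the variables $S_{\nu k}$ one at a time by Gaussians of the same variance.
By Taylor's theorem this costs at most $Ch^{-2}\sum_k(|F_{ki}|+|F_{kj}|)^3\le Cm/h^2$.
Applying 1-Lipschitz functions to two jointly Gaussian variables does not increase the modulus of their covariance, which here is $\chi|(F^TF)_{ij}|\le m$.
Altogether,
\[
\Gamma(A_2+U)\le\Gamma(A_1)+C\ell\sqrt N+CNm^{1/3},\qquad m^{1/3}\le\ell N^{-\eps/12}.
\]
Thus $r(A_2+U)$ is tame, and Property~\ref{pr:round} for the three roundings proves Eq.~\eqref{eq:keep}.

\emph{The mean correction.}
Consider the cubic polynomials
\[
\Phi(S)=Z(rA_1+S+SF)-Z(rA_1+S),\qquad
\Psi(R)=r\chi(K-1)\,(rA+R)\,(F+F^T+F^TF)^\circ .
\]
The rows of $S(I+F)$ are independent and centred, with covariance $\chi(I+F)^T(I+F)$.
Equation~\eqref{eq:Z} therefore gives $\EE_S\Phi(S)=\Psi(R)$.

For a hidden neuron $\alpha$, column $\alpha$ of $A_1(F+F^TF)^\circ$ is linear in column $\alpha$ of $R$, given the other columns.
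Its mean is therefore zero, and the visible columns of this matrix vanish.
The remaining term has mean
\[
\EE(A_1F^T)_{\mu i}=-\sum_{\alpha\text{ hidden},\,\alpha\ne i}\ \sum_\nu\tilde D_{\nu i}\,\EE[R_{\mu\alpha}R_{\nu\alpha}]=-\chi H_i\tilde D_{\mu i}.
\]
By the definition of $\tilde D$, we obtain the exact identity
\begin{equation}\label{eq:mean}
\EE\Psi(R)=-r^6D .
\end{equation}

\emph{The fluctuations.}
At both $S$ and $S+\zeta'$, w.o.p. the two arguments of $Z$ in $\Phi$ have norm at most $C\sqrt N$ and differ by at most $Cb\sqrt N$.
By Eqs.~\eqref{eq:tri} and \eqref{eq:F}, the Jacobian of $\Phi$ is $(CbN,CbN)$-bounded.

For $\Psi$, take a variation $\dot R$ with $\|\dot R\|_F=1$.
It induces a variation $\dot F$ with $\|\dot F\|_F\le b/\sqrt H$.
So the Jacobian of $\Psi$, at both $R$ and $R+\zeta'$, w.o.p. has norm at most $CbN\sqrt{N/H}$.
Single entries obey a better bound.
Let $z$ be a row of $rA+R$ or of $rA+R+\zeta'$, so that $\|z\|_\infty\le2$.
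Then:
\begin{itemize}
\item the entries of $\dot R(F+F^T+F^TF)^\circ$ are at most $Cb$, by Eq.~\eqref{eq:F};
\item the entries of $z\dot F$ are at most $2\|\tilde D\|_{\infty\to2}\le2b$;
\item the vectors $z\dot F^T$ and $z(\dot F^TF+F^T\dot F)^\circ$ involve only the hidden coordinates of $z$, so their entries are at most $C\sqrt H\|\dot F\|_F\le Cb$.
\end{itemize}
Hence the Jacobian of $\Psi$ is $(CbN\sqrt{N/H},CbN)$-bounded.
We have $\sqrt{N/H}\le2e^{t/4}$, which is $N^{o(1)}$ when $t<\ell^{2/3}$.
Lemma~\ref{lem:noise}(b) therefore applies to both polynomials.
With Eq.~\eqref{eq:mean}, it shows that w.o.p. $\Phi-\Psi$ and $\Psi+r^6D$ have excess at most $CN^{3/2}e^{t/4}\omega(t)$ at tolerance $CtbN$.

\emph{Conclusion.}
We have the identity
\begin{align*}
Z(A')={}&r^9[Z(A)-D]\\
&+r^6[Z(A_1)-r^3Z(A)]+r^3[Z(A_2)-r^3Z(A_1)]+[Z(A')-r^3Z(A_2+U)]\\
&+r^3[\Psi+r^6D]+r^3[\Phi-\Psi]+r^3[Z(A_2+U)-Z(A_2+SF)].
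\end{align*}
The first line has entries at most $\theta$.
The second is controlled by Property~\ref{pr:round}, since $Z$ is homogeneous of degree three.
The first two terms of the third line were just bounded.
The last has norm at most $CN^{3/2}\omega(t)+N^{-8}$ by Eqs.~\eqref{eq:tri} and \eqref{eq:clip}, and hence excess at most $CN^{3/2}\omega(t)$ at tolerance $N^{-8}$.
The tolerances add up to at most $\theta+Ct^{-9}N$, which proves Eq.~\eqref{eq:contract}.
\end{proof}

Iterating the round gives our main result.

\begin{theorem}\label{thm:store}
For every $\eps\in(0,1)$ there is $\delta>0$ with the following property.
Let $1\le H\le\delta V$ and $K\le(1-\eps)V/(4\ln(V/H))$, and let $X$ be uniformly random.
A randomised polynomial-time algorithm finds, with probability $1-o(1)$ as $V\to\infty$, hidden parts $Y$ such that
\[
\xi_i^\mu(W\bm\xi^\mu)_i\ge\eps N/200\qquad\text{for every pattern $\mu$ and every neuron $i$.}
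\]
In particular, all the patterns are strict local minima of the energy \eqref{eq:model}.
Moreover, $\|Y\|=o_\delta(1)\sqrt N$.
\end{theorem}
\begin{proof}
If $L\ge(2+6\eta)\ell$, we have seen that a uniformly random $Y$ gives $\|Z(\Xi)\|_\infty\le(1-\eta)N$, and its norm is bounded by (F1) and (F2).
Otherwise, start from Property~\ref{pr:start} and run rounds with $t=L,L+1,\dots$, ending with the first round that has $t\ge\ell^{2/3}$.
There are at most $\ell$ rounds, and their number is deterministic.

Initially $\|A\|\le\frac32\sqrt N$ and $\Gamma(A)\le\ell\sqrt N$ w.o.p.
By Eq.~\eqref{eq:keep}, the first two hypotheses of Property~\ref{pr:step} hold in every round.
After round $t$, Eqs.~\eqref{eq:contract} and \eqref{eq:L} provide a new defect with
\[
\size(D')\le N^2e^t\omega(t)\le(t+1)^{-100}KH,
\]
so the next round can be performed.
In the last round $\omega(t)=0$, and the defect vanishes.
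The final matrix $\Xi$ thus satisfies
\[
\|Z(\Xi)\|_\infty\le(1-2\eta)N+\sum_tN/t^2\le(1-\eta)N,
\]
and Eq.~\eqref{eq:Z} gives the stated margin.
By Eq.~\eqref{eq:keep}, its hidden block has norm at most $C(\sqrt K+\sqrt H)+\ell+\sqrt N\sum_tt^{-4}=o_\delta(1)\sqrt N$.

It remains to identify the visible block with the data.
Every rounding flips each visible entry independently with probability $q/2$, whatever the hidden entries are.
The visible block is therefore an autonomous Markov chain with symmetric transitions and uniform marginals.
Given $X$, we generate this chain backwards from $X$, and then generate the hidden entries forwards along it.
Hidden entries depend only on the past and on fresh coins, so this has the same joint law as the process analysed above.
Its final visible block is $X$.

Finally, the defects are obtained by entrywise thresholding and from the semidefinite programme that defines $\exc$.
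Inverse-polynomial accuracy suffices, since the bounds on their sizes have slack.
The expectations in $U$ can be estimated by sampling to accuracy $N^{-20}$, which changes the law of the output by $o(1)$ in total variation.
Hence the running time is polynomial.
\end{proof}

The patterns are also retrievable.
The proof adapts the energy estimates of Refs.~\cite{newman,kp,bg}, and the margin from Theorem~\ref{thm:store} removes the residual errors.

\begin{theorem}\label{thm:basins}
There are absolute constants $\rho,\gamma>0$ such that, for $\delta$ small enough in terms of $\eps$, the network of Theorem~\ref{thm:store} has the following properties with probability $1-o(1)$.

(i) From any configuration within Hamming distance $\rho N$ of $\bm\xi^\mu$, every maximal sequence of energy-lowering single flips ends exactly at $\bm\xi^\mu$.

(ii) The local minima with energy at most $-(1-\gamma)N^2/2$ are exactly the $\pm\bm\xi^\mu$.
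The ground-state energy is $-(1+o_\delta(1))N^2/2$.
\end{theorem}
\begin{proof}
By (F2) and the bound on $Y$, we have $\|\Xi\Xi^T-NI\|=o_\delta(1)N$.
For fixed $x\in(0,1)$, (F1), (F2) and a union bound show that every set $I$ of at most $xN$ columns satisfies
\[
\|\Xi_I\|^2\le\big(Cx\ln(e/x)+o_\delta(1)\big)N .
\]
Choose an absolute $\rho_1$ for which this is at most $N/8$, and $\rho_2=\rho_2(\eta)<\rho_1$ for which it is at most $\eta N/8$.

Fix a pattern $\bm\xi=\bm\xi^\mu$ and put $m_i=\xi_i(W\bm\xi)_i\ge\eta N/2$.
Since $W\bm\xi=(N-K)\bm\xi+\Xi^T(\Xi\Xi^T-NI)e_\mu$, we have $\sum_i(m_i-N)^2=o_\delta(1)N^3$.
Let $\bm s$ differ from $\bm\xi$ on a non-empty set $I$, and define
\[
m(I)=\sum_{i\in I}m_i,\qquad w(I)=\sum_{i,j\in I}W_{ij}\xi_i\xi_j\in\big[-K|I|,\ \|\Xi_I\|^2|I|\big].
\]
Then
\[
E(\bm s)-E(\bm\xi)=2m(I)-2w(I),\qquad\sum_{i\in I}\xi_i(W\bm s)_i=m(I)-2w(I).
\]
For $|I|\le\rho_2N$ we have $m(I)\ge\eta N|I|/2\ge4w(I)$.
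For $\rho_2N\le|I|\le\rho_1N$, the Cauchy--Schwarz inequality gives $m(I)\ge N|I|/2\ge4w(I)$.
In both cases correcting some neuron of $I$ lowers the energy, so $\bm\xi$ is the only local minimum within distance $\rho_1N$.

At distance $\lfloor\rho_1N\rfloor$ the energy exceeds $E(\bm\xi)$ by at least $\rho_1N^2/2$.
Within distance $\rho N$, where $\rho=\rho_1/8$, it exceeds $E(\bm\xi)$ by at most $3\rho N^2$.
A descent from the smaller ball therefore cannot leave the larger one, which proves (i).

For (ii), use $E(\bm s)=-\frac12\|\Xi\bm s\|^2+\frac12KN$.
This shows that both the ground state and the patterns have energy $-(1+o_\delta(1))N^2/2$.
Suppose that $E(\bm s)\le-(1-\gamma)N^2/2$, and let $\bm v$ be the visible part of $\bm s$.
Then some unit vector $u\in\mathbb R^K$ satisfies $\langle X^Tu,\bm v\rangle\ge(1-2\gamma)V$.

Let $g=\langle u,x\rangle$, where $x$ is an independent vector of uniform signs.
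The symmetrisation and contraction inequalities~\cite{blm}, together with (F1), give $\|X^Tu\|_1\le V\EE|g|+C\sqrt{KV}+\ell\sqrt V$ for all unit vectors $u$, w.o.p.
Thus $\EE|g|\ge1-3\gamma$ and $\EE(|g|-1)^2\le6\gamma$.
By the Cauchy--Schwarz inequality and $\EE g^6\le15$,
\[
2\Big(1-\sum_\nu u_\nu^4\Big)=\EE(g^2-1)^2\le C\sqrt\gamma .
\]
So $u$ is within $C\gamma^{1/4}$ of some $\pm e_\mu$, and $|(X\bm v)_\mu|\ge(1-C\gamma^{1/4})V$.
For a small absolute $\gamma$, this places $\bm s$ within distance $\rho N$ of $\pm\bm\xi^\mu$, where there is no other local minimum.
\end{proof}

We finish by showing that no choice of hidden parts does better, whatever the computational effort.

\begin{theorem}\label{thm:converse}
For every $\eps\in(0,1)$ there is $\delta>0$ with the following property.
Let $1\le H\le\delta V$ and $(1+\eps)V/(4\ln(V/H))\le K\le V$, and let $X$ be uniformly random.
With probability $1-o(1)$ as $V\to\infty$, for every choice of $Y$ there is a pattern whose energy is lowered by flipping one visible neuron.
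\end{theorem}
\begin{proof}
Let $\lambda=\max\{V/(2K),\lambda_0\}$, where $\lambda_0$ is large in terms of $\eta$, and put $\tau=\sqrt{2\lambda KV}\ge V$.
For small $\delta$,
\begin{equation}\label{eq:lambda}
e^{\lambda/2}\le(V/H)^{1/(1+\eps)} .
\end{equation}
With $\kappa=\eta^2/8$, fix a set $I$ of $\lfloor\kappa K\rfloor$ rows and a set $J$ of $\lfloor\kappa V\rfloor$ columns of $X$.
On $I\times J$, write
\[
Z(X)=M+Q,\qquad M=X_{I,J^c}X_{I^c,J^c}^TX_{I^c,J}.
\]
An entry of $M$ is a sum of between $(1-2\kappa)KV$ and $KV$ independent signs, and an entry of $Q$ is a sum of at most $2\kappa KV$.
Note that $M$ is independent of $X_{I,J}$.
On this block define
\[
P=\big(-X\circ M-(1+\eta)\tau\big)_+,\qquad D=X\circ P,\qquad Q'=(|Q|-\eta\tau)_+,
\]
and extend these matrices by zero.

The field on visible neuron $j$ in pattern $\mu$ is $(V-1)X_{\mu j}+Z(X)_{\mu j}+(YY^TX)_{\mu j}$.
Suppose that its product with $X_{\mu j}$ is always non-negative.
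Multiplying these inequalities by $P_{\mu j}$ and summing gives
\begin{equation}\label{eq:dual}
\|P\|_F^2-\|P\|_F\|Q'\|_F\le\langle D,YY^TX\rangle
=\sum_{\alpha=1}^H\langle D^Ty_\alpha,X^Ty_\alpha\rangle\le CH\sqrt{KV}\,\|D^T\|_{\infty\to2}.
\end{equation}
Here $y_\alpha$ are the columns of $Y$, and we used $\|X\|\le C\sqrt V$.
The two ends of Eq.~\eqref{eq:dual} do not depend on $Y$, and we now estimate them.

Since $\lambda\le2\ell$, the standard moderate-deviation estimate for the binomial distribution gives $\Pr(M_{\mu j}\ge(1+2\eta)\tau)\ge e^{-(1+5\eta)\lambda}$.
Using Hoeffding's inequality for $Q$, we obtain
\[
\EE\|P\|_F^2\ge4KV\tau^2e^{-(1+6\eta)\lambda},\qquad \EE\|Q'\|_F^2\le CKV\tau^2e^{-4\lambda}.
\]
Both $M$ and $Q$ are multilinear, with Jacobians of norm at most $C\|X\|^2$.
By (F3), $\|P\|_F$ and $\|Q'\|_F$ have variance at most $CV^2$.
For $P$ we condition on $X_{I,J}$, which does not affect $\EE\|P\|_F^2$.
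By Eq.~\eqref{eq:lambda}, $\tau\sqrt{KV}e^{-(1+6\eta)\lambda/2}\ge V^{1+\eps/4}$, so these fluctuations are negligible.
Hence, with probability $1-o(1)$,
\begin{equation}\label{eq:Plower}
\|P\|_F\ge\tau\sqrt{KV}\,e^{-(1+6\eta)\lambda/2},\qquad\|Q'\|_F\le\tfrac12\|P\|_F .
\end{equation}

Next, condition on everything except $X_{I^c,J}$.
W.o.p. the matrix $X_{I,J^c}X_{I^c,J^c}^T$ has norm at most $CV$ and rows of norm at most $(1+o(1))\sqrt{KV}$.
With $p=e^{-(1-\eta)\lambda}$, Hoeffding's inequality gives $\EE(|M_{\mu j}|-\tau)_+^2\le\frac12p(\eta\tau)^2$.
Lemma~\ref{lem:sparse} thus applies to $P$, with $h=\eta\tau$ and $d=pN+\ell^3$.

If $pN<\ell^3$, then $\lambda\ge\ell/2$, and $\|D^T\|_{\infty\to2}\le\sqrt{2\ell^3}\,\|P\|_F$ by Eq.~\eqref{eq:norms}.
Otherwise, the lemma gives $\|X\circ(P-\EE P)\|\le C\lambda^3V\sqrt{pN}$.
By symmetry, the conditional mean $\EE P_{\mu j}$ depends only on $\mu$ within the block, and it is at most $\tau\sqrt p$.
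So $\|X\circ\EE P\|\le C\tau\sqrt{pV}$, and $\|D^T\|_{\infty\to2}\le\sqrt K\|D\|\le C\lambda^3\tau\sqrt{KVp}$.
In both cases, using Eq.~\eqref{eq:Plower},
\[
\|D^T\|_{\infty\to2}\le e^{4\eta\lambda}\|P\|_F .
\]
Inserting this and Eq.~\eqref{eq:Plower} into Eq.~\eqref{eq:dual} yields
\[
\frac VH\le Ce^{(1+14\eta)\lambda/2}\le C\Big(\frac VH\Big)^{(1+14\eta)/(1+\eps)} .
\]
The last exponent is smaller than one, so this is impossible for $V/H\ge1/\delta$ and small $\delta$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{A square-root law}
Without hidden neurons, the number of unstable bits among all the patterns is roughly $KVe^{-V/(2K)}$.
To leading exponential order, Eq.~\eqref{eq:law} is the load at which this number equals $H^2$.
In this sense, $H$ hidden neurons repair about $H^2$ unstable bits.
A count of degrees of freedom would suggest the larger value $KH$.
Equation~\eqref{eq:dual} shows why that value is not reached: the hidden bits could carry enough information, but the Hebbian fields they produce are too weak.

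The proof of Theorem~\ref{thm:converse} uses only the fields on the visible neurons and the bound $|Y_{\mu\alpha}|\le1$.
It therefore also covers networks with fewer hidden neurons, with arbitrary hidden biases, or with arbitrary couplings among the hidden neurons.

\subsection{Random hidden parts and restricted machines}
If the hidden parts are independent and uniform, the network is an ordinary Hopfield model on $N$ neurons, with error-free capacity $N/(4\ln N)$.
The gain in Eq.~\eqref{eq:law} is thus due to choosing them, which gives a quantitative form to the message of Ref.~\cite{source}.

The couplings among visible neurons are also needed.
Suppose that a restricted machine, with any weights and biases, stores the patterns as strict minima.
Then each column of $X$ is a threshold function of the rows of $Y$.
By Cover's bound~\cite{cover}, at most $2^{KH}[2(eK/(H+1))^{H+1}]^V$ matrices $X$ arise in this way when $H<K$.
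This is a vanishing fraction of $2^{KV}$ if $H\le V/4$ and $K\ge20(H+1)$.
In our range, a restricted machine therefore needs a number of hidden neurons proportional to $K$.

\subsection{Control of the energy landscape}
The regularisation of Ref.~\cite{rapid} aims at patterns that represent the low-energy minima, and at a number of minima proportional to $K$.
Theorem~\ref{thm:basins} achieves both within a fixed relative distance of the ground-state energy.
Since $H\le\delta V$, retrieval does not require knowing the hidden part of a pattern: a cue may have $\rho V/2$ wrong visible bits and an arbitrary hidden state.

Unlike Ref.~\cite{source}, we treat uniformly random data, and we do not exclude spurious minima at higher energies.
Also, although the weights are exactly Hebbian, the hidden parts are computed from the whole data set.
The full procedure is therefore not a local or online learning rule.

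\section{Summary and outlook}\label{sec:summary}
We have shown that, for random data and $1\le H\ll V$, the Hebb rule with optimally chosen hidden parts has its error-free threshold at $V/(4\ln(V/H))$.
The threshold is attained in polynomial time, with basins of linear radius and no spurious minima near the ground-state energy.
In particular, an arbitrarily small fraction of additional neurons removes the logarithm from the classical capacity.

Several questions remain.
When $H/V$ is a fixed constant, our bounds determine the critical load only up to a factor that tends to one with $H/V\to0$, and the exact curve is unknown.
It would be interesting to know whether the hidden part of each pattern can be chosen on arrival without loss of capacity.
Finally, one may ask whether the square-root law persists for correlated data and for Dense Associative Memories.

\end{document}
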